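# The sharp box size for removing infeasible local minimizers in binary orthogonal optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary orthogonal optimization problems can be treated by penalizing, over a restricted Stiefel manifold of $n\times r$ matrices, the distance from the box $[-c,c]^{n\times r}$ with $c=1/\sqrt n$. The known exactness results do not exclude local minimizers outside the box. We ask how far the box must be widened to remove them, and show that for $n\ge 8r$ the transition occurs at $c^{-2}=n-r+o(r)$. If $c^{-2}\le n-r-1$, then every local minimizer of the $\ell_1$ penalty problem lies in the box, for every smooth objective and an explicit penalty parameter. If $r$ is large and $n-r+r^{24/25}\le c^{-2}\le n$, then for every objective and all large penalty parameters, both the $\ell_1$ penalty and its Moreau envelope admit local minimizers outside the box. These are built from Hadamard matrices of low sign-rank. For the original box, we show that every local minimizer rounds to a binary code whose distinct columns have inner products $O(r)$, independently of $n$.

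## 1. Introduction

We give $\mathbb R^{n\times r}$ the trace inner product and the Frobenius norm $\|\cdot\|$, and write $e$ for an all-ones vector. For $v\in\mathbb R^n$ and $c>0$, put
$$\mathcal B_v(n,r):=\{X\mid X^\top X=I_r,\ X^\top v=0\},\qquad \Lambda_c:=[-c,c]^{n\times r},$$
and consider the problem
$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal B_v(n,r)\cap\Lambda_c. \tag{1}$$
For $c=1/\sqrt n$, the feasible points are the matrices $B/\sqrt n$ with $B\in\{\pm1\}^{n\times r}$, $B^\top B=nI_r$ and $B^\top v=0$. This is the binary orthogonal problem of semantic hashing, where $v=0$ or $v=e$.

Xiao, Qian and Pan [1] keep the manifold constraint and penalize the box. Their two models are the case $c=1/\sqrt n$ of
$$\min_{X\in\mathcal B_v(n,r)} f(X)+\rho\,h_{c,\gamma}(X),\qquad h_{c,\gamma}(X):=\sum_{i,j}\theta_\gamma\big((|X_{ij}|-c)_+\big). \tag{2}$$
Here $\theta_0(s)=s$, which gives the $\ell_1$-distance from the box. For $\gamma>0$, $\theta_\gamma(s)$ equals $s^2/(2\gamma)$ if $s\le\gamma$ and $s-\gamma/2$ otherwise, which gives the Moreau envelope of that distance. We use the notation $h_{c,\gamma}$ for matrices of any size.

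It is proved in [1] that (1) and (2) have the same global minimizers when (1) is feasible, $\gamma=0$ and $\rho$ is large. A descent method, however, can only be expected to find a local minimizer, and the analysis in [1] says nothing about local minimizers outside the box. In the experiments of [1, Table 2], the rounded output is usually infeasible once $n\ge64$. This suggests the following question.

> How wide must the box be for problem (2) to have no local minimizer outside it?

### 1.1 Our Contributions

Let $\nu=0$ if $v=0$ and $\nu=1$ otherwise, and put $q:=n-r-\nu$.

Firstly, we bound the violation of every local minimizer of (2) (Theorem 1). For $c^{-2}\le q$ and an explicit $\rho$, all local minimizers of the $\ell_1$ model are feasible. Thus it suffices to widen the original box by the factor $\sqrt{n/q}$, which is about $1+r/(2n)$ when $n\gg r$. For the original box, the same bound gives a rounding guarantee that does not depend on $n$.

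Secondly, we prove that this box size is asymptotically sharp for $v\in\{0,e\}$ and $n\ge8r$. This is our main result (Theorem 2). For every $c$ with $n-r+r^{24/25}\le c^{-2}\le n$, including the value used in [1], infeasible local minimizers exist for every objective, and increasing $\rho$ does not remove them.

A count of parameters predicts a different threshold. If a point has at least $\dim\mathcal B_v(n,r)$ entries of modulus at least $c$, then $c^{-2}\ge n-\nu-(r+1)/2$. The true correction to $n$ is twice as large.

Thirdly, we show that the threshold is also visible in the feasible set of (1). This set is connected for $c^{-2}\le q$, and it can be disconnected at $c^{-2}=n-r+o(r)$.

### 1.2 Related Work

Exact penalties for other problems with orthogonality constraints are studied in [2, 3]. For $r=n$, Jaming and Matolcsi [4] and Alexeev, Jasper and Mixon [5] estimate the smallest box that meets the orthogonal group. Local maximizers of entrywise norms on that group are studied in [6, 7]. To our knowledge, neither side of our threshold has been stated before.

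The closest result in spirit is that of O'Carroll, Srinivas and Vijayaraghavan [8]. They show that the Burer–Monteiro formulation of Max-Cut can have spurious local minima far beyond the bound given by counting parameters.

Several of our ingredients are known.

- Moving in a subspace that vanishes on the saturated coordinates is the device of Beck and Fiala [9].
- Lemma 1 is a form of the standard fact that a large submatrix of an orthogonal matrix has unit singular values; see [10].
- Lemma 3 rests on the known observation that tensor powers of the $4\times4$ Hadamard matrix have sign-rank at most $3^l$. Forster [11] proved the lower bound $2^l$.
- Substituting blocks into a conference matrix goes back to Paley [12].

The new step is to turn low sign-rank into a multiplier that certifies an infeasible local minimizer.

### 1.3 Organization

Section 2 contains the preliminaries. Section 3 treats wide boxes and Section 4 treats narrow boxes. Section 5 concludes, and the proofs are given in the Appendix.

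## 2. Preliminaries

### 2.1 Upper Blocks of Points in $\mathcal B_v(n,r)$

Let $v\in\{0,e\}$ and $n=a+p$, and assume that $k:=r-p+\nu$ satisfies $1\le k<r$. An *upper block* is a matrix $Z\in\mathbb R^{a\times r}$ formed by the first $a$ rows of some $X\in\mathcal B_v(n,r)$. If the last $p$ rows of $X$ have entries in $[-c,c]$, we call $X$ a *completion* of $Z$. In that case $h_{c,\gamma}(X)=h_{c,\gamma}(Z)$.

**Lemma 1.** For every upper block $Z$, the matrix $G(Z):=I_r-Z^\top(I_a+\frac{\nu}{p}ee^\top)Z$ has a kernel of dimension at least $k$.

This constraint can prevent the entries of an upper block from shrinking, whatever happens in the other rows.

**Definition 1.** A matrix $Z$ is *rigid* for $h_{c,\gamma}$ if it has a completion and there is $\varepsilon>0$ such that $h_{c,\gamma}(Z')>h_{c,\gamma}(Z)$ for all upper blocks $Z'$ with $0<\|Z'-Z\|\le\varepsilon$.

**Lemma 2.** Let $Z$ be rigid for $h_{c,\gamma}$.

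(i) If $h_{c,\gamma}(Z)>0$, then for every continuous $f$ and all large $\rho$, problem (2) has a local minimizer $X$ with $h_{c,\gamma}(X)\ge h_{c,\gamma}(Z)$. Moreover, there is a nonempty open subset of $\mathcal B_v(n,r)$ from which no continuous descent path of (2) reaches $\Lambda_c$.

(ii) If $h_{c,\gamma}(Z)=0$, then $\mathcal B_v(n,r)\cap\Lambda_c$ is disconnected.

### 2.2 Hadamard and Conference Matrices

We use the following results.

- **(F1)** If $m-1$ is a prime congruent to $1$ modulo $4$, there is a symmetric conference matrix $Q$ of order $m$. That is, $Q=Q^\top$ has zero diagonal, entries $\pm1$ elsewhere, and $Q^2=(m-1)I$. There is also a Hadamard matrix of order $12$ [12]. By the prime number theorem for progressions, consecutive such orders $m$ have ratio tending to $1$.
- **(F2)** For $4\mid m$, there are $(\frac12-o(1))m$ pairwise orthogonal vectors in $\{\pm1\}^m$. This follows from work of de Launey–Gordon and Graham–Shparlinski; see [13, Theorem A].
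- **(F3)** For $4\mid m$, there are $m-O(m^{3/4})$ such vectors [14, Theorem 1]. This recent preprint is needed only for Theorem 2(ii).

For an integer $l\ge1$, define
$$N:=4^l,\quad K:=48^l,\quad d:=4^l-3^l,\quad H:=(2I_4-ee^\top)^{\otimes l},\quad \Pi:=(I_4-\tfrac14ee^\top)^{\otimes l}.$$
Note that $N<K<N^3$. A *character* is a tensor product of $l$ columns of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes2}$. We call it *inner* if none of its factors is $e$, and *outer* otherwise. The characters form an orthogonal basis of $\mathbb R^N$ consisting of sign vectors.

**Lemma 3.** (i) $H$ is a symmetric Hadamard matrix with unit diagonal, and each character is an eigenvector of $H$ with eigenvalue $\pm\sqrt N$. The matrix $\Pi$ is the orthogonal projector onto the span of the $3^l$ inner characters, and $H\Pi=\sqrt N\,\Pi$.

(ii) We have $\operatorname{sgn}\Pi=H$. The diagonal entries of $\Pi$ equal $(3/4)^l$, and the other entries are smaller in modulus. In particular, if $y$ is a column of $H$ or an inner character, then $0<y_j(\Pi y)_j\le(3/2)^l$ for all $j$.

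(iii) If $A$ is diagonal and $\Pi A\Pi=0$, then $A=0$.

## 3. The Local Minimizers of Problem (2) for a Wide Box

In this section $v$ is arbitrary. Assume that $\|\nabla f\|\le L_0$ on $\mathcal B_v(n,r)$ and that $\nabla f$ is $L_1$-Lipschitz on its convex hull. Put $L:=L_0+L_1$.

**Theorem 1.** Let $c>0$, $\gamma\ge0$ and $\rho>L/c$. Every column $x$ of every local minimizer of (2) satisfies
$$\sum_i(x_i^2-c^2)_+\le\max\{1-qc^2,\ 2\gamma L/\rho\}.$$

**Corollary 1.** Let $c^{-2}\le q$ and $\rho>L/c$. If $\gamma=0$ or $f=0$, then every local minimizer of (2) lies in $\Lambda_c$, and (1) and (2) have the same global minimizers. In general, each column of a local minimizer is within $\ell_1$-distance $\gamma L/(\rho c)$ of $[-c,c]^n$.

Theorem 1 also applies to the original box. We set $\operatorname{sgn}0=1$.

**Corollary 2.** Let $c=1/\sqrt n$, $\rho>L\sqrt n$ and $\rho\ge 2n\gamma L/(r+\nu)$. If $X$ is a local minimizer of (2) and $B=\operatorname{sgn}X$, then
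$$\max_{i,j}|(B^\top B-nI_r)_{ij}|\le5(r+\nu),\qquad \|B^\top v\|_\infty\le\tfrac32(r+\nu)\|v\|_\infty .$$

Remark 1 below shows that the order $r$ in the first bound cannot be improved.

**Proposition 1.** If $c^{-2}\le q$, then $\mathcal B_v(n,r)\cap\Lambda_c$ is nonempty and connected.

## 4. The Local Minimizers of Problem (2) for a Narrow Box

From now on $v\in\{0,e\}$, and $a,p,k$ are as in Section 2.1.

### 4.1 Two Certificates of Rigidity

The first certificate concerns the Moreau envelope.

**Proposition 2.** Let $B\in\{\pm1\}^{a\times r}$, with $B^\top e=0$ if $\nu=1$. Suppose that its singular values $\sigma_1\ge\dots\ge\sigma_r$ satisfy $a/n<c\sigma_r$ and $c\sigma_1<1$. Obtain $Z$ from a singular value decomposition of $cB$ by replacing the first $k$ singular values by $1$. Suppose that $Z$ has a completion $X$ and that
$$c<B_{ij}Z_{ij}<c+\gamma\quad\text{for all } i,j. \tag{3}$$
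Then $X\notin\Lambda_c$, and $X$ is a local minimizer of $h_{c,\gamma}$ on $\mathcal B_v(n,r)$. If $\sigma_k>\sigma_{k+1}$, then $Z$ is rigid for $h_{c,\gamma}$.

Condition (3) requires the rank-$k$ matrix $Z-cB$ to have the sign pattern $B$. Since $c^{-2}>a=n-r+k-\nu$, reaching $n-r+o(r)$ requires sign-rank $o(r)$.

**Remark 1.** Here is an explicit family with $v=0$. Let $W$ be a Hadamard matrix of order $w$, and let $B$ be a stack of copies of $W\otimes H$ with $a$ rows in all. Let $F$ be the $d\times N$ matrix whose rows are the outer characters. Put $r=wN$ and $n=a+wd$. For $a<c^{-2}\le n$, the matrix
$$X=\begin{pmatrix}cB+(a^{-1/2}-c)\,B(I_w\otimes\Pi)\\[2pt] \sqrt{(1-ac^2)/r}\ \,W\otimes F\end{pmatrix}$$
has orthonormal columns, and its last $wd$ rows have entries in $[-c,c]$. By Lemma 3(ii) and Proposition 2, it is an infeasible local minimizer of $h_{c,\gamma}$ whenever $\gamma\ge(3/2)^la^{-1/2}$. For $l=1$, the Gram matrix of $\operatorname{sgn}X$ has off-diagonal entries equal to $r/4$.

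The second certificate concerns the $\ell_1$ penalty.

**Proposition 3.** Let $Y\in\mathbb R^{a\times r}$ satisfy $|Y_{ij}|\ge1$ for all $i,j$, with $Y^\top e=0$ if $\nu=1$. Put $\mathcal V:=\{(i,j): |Y_{ij}|>1\}$. Suppose that $cY$ has a completion and that the kernel of $I_r-c^2Y^\top Y$ has dimension exactly $k$. Let $P$ be the orthogonal projector onto this kernel, and assume the following.

(a) There is a symmetric $S=PSP$ such that $\operatorname{sgn}(Y_{ij})(YS)_{ij}$ equals $1$ on $\mathcal V$ and lies in $(0,1)$ off $\mathcal V$.

(b) The map $\mathcal L(\Delta):=P(Y^\top\Delta+\Delta^\top Y)P$ is injective on matrices supported on $\mathcal V$.

Then $cY$ is rigid for $h_{c,0}$.

### 4.2 Construction of Rigid Blocks

Given $w\le r/N$, we split the first $wN$ columns into $w$ consecutive *groups* of size $N$, and put
$$P:=\operatorname{diag}(I_w\otimes\Pi,\ I_{r-wN}),\qquad p:=wd+\nu. \tag{4}$$
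Then $P$ has rank $r-wd=k$.

**Lemma 4.** Let $r$ be sufficiently large, $N\le r^{1/5}$ and $3\le w\le r/N$. Let $a\ge7r$ be a multiple of $4N$. For all $\tau,\tau'\ge0$ there is $Y=Y(\tau,\tau')\in\mathbb R^{a\times r}$ with the following properties.

(i) We have $Y^\top e=0$ and $Y^\top Y=\operatorname{diag}\big(I_w\otimes E_\tau,\ (a+4\tau'+2\tau'^2)I\big)$, where
$$E_\tau:=(a-2K+2\tau^2)I_N+2N^3\Pi+4\tau H .$$

(ii) On each group, each row of $Y$ is, up to sign, a row of $H$, a row of $H+\tau I$, or an inner character. Rows of the second kind occur. The other columns have entries of modulus $1$ or $1+\tau'$.

(iii) Condition (b) of Proposition 3 holds for the matrix $P$ in (4).

**Lemma 5.** Let $p$ be as in (4), and let $Y\in\mathbb R^{a\times r}$ satisfy $Y^\top e=0$ and
$$c^{-2}I_r-Y^\top Y=\operatorname{diag}(I_w\otimes\Sigma,\,0),\qquad \Sigma=\frac1N\sum_{\chi\text{ outer}}\lambda_\chi\,\chi\chi^\top,\qquad 0\le\lambda_\chi\le\frac{pN}{2d^2}.$$
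Then $cY$ has a completion.

### 4.3 Sharpness of the Threshold

**Theorem 2.** There is an absolute constant $r_0$ such that the following holds for $v\in\{0,e\}$, $r\ge r_0$ and
$$n-r+r^{24/25}\le c^{-2}\le n .$$

(i) Let $n\ge8r$, and let $\gamma=0$ or $\gamma\ge n^{-2/5}$. Then there is $\eta>0$ such that, for every continuous $f$ and all large $\rho$, problem (2) has a local minimizer $X$ with $h_{c,\gamma}(X)\ge\eta$.

(ii) Let $n\ge2r$ and $\gamma\ge n^{-2/5}$. Then $h_{c,\gamma}$ has a local minimizer on $\mathcal B_v(n,r)$ outside $\Lambda_c$.

**Remark 2.** These minimizers occur even when (1) is feasible. Let $n'=4\lfloor n/4\rfloor$. By (F2) or (F3), there are $r+1$ orthogonal sign vectors of length $n'$, and after changing coordinate signs one of them is $e$. Normalizing the others and padding with zeros gives a feasible point whenever $c^{-2}\le n'$.

**Theorem 3.** Let $v\in\{0,e\}$, let $r=4^{5l}$ with $l$ large, and let $n\ge8r$ satisfy $n\equiv\nu\pmod{4^{l+1}}$. Then $\mathcal B_v(n,r)\cap\Lambda_c$ is disconnected for some $c$ with $c^{-2}\le n-r+r^{24/25}$.

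## 5. Conclusions

For $v\in\{0,e\}$ and $n\ge8r$, infeasible local minimizers of the box penalty first appear at $c^{-2}=n-r+o(r)$. For the Moreau envelope with $f=0$, the same holds for all $n\ge2r$. The original box lies beyond this threshold. For large $r$, no increase of $\rho$ makes all its local minimizers feasible, although all of them round to codes with entrywise violation $O(r)$.

We have not determined the threshold for $r>n/2$, and Theorem 2 does not cover $0<\gamma<n^{-2/5}$. The exponent $24/25$ and the constant $r_0$ are not optimized. Remark 1 with $w=1$ gives the exponent $\log_43$ for special sizes, and the true second-order term remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $X_2$ consist of the last $p$ rows of $X$. Then $I_r-Z^\top Z=X_2^\top X_2$, and $Z^\top e=-X_2^\top e$ if $\nu=1$. Hence $G(Z)=X_2^\top(I_p-\frac\nu pee^\top)X_2$, which has rank at most $p-\nu=r-k$. ∎

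### A.2 Proof of Lemma 2

Let $\bar X$ be a completion of $Z$. Let $\mathcal U$ be the compact set of points of $\mathcal B_v(n,r)$ whose upper block is within distance $\varepsilon$ of $Z$, and let $\mathcal U_0$ be the subset where the distance equals $\varepsilon$.

(i) By rigidity, $h_{c,\gamma}\ge h_{c,\gamma}(Z)$ on $\mathcal U$. By compactness, there is $\beta>0$ with $h_{c,\gamma}\ge h_{c,\gamma}(Z)+\beta$ on $\mathcal U_0$. Suppose that $\rho\beta>2\max_{\mathcal U}|f|$. Then the objective of (2) is smaller at $\bar X$ than its infimum over $\mathcal U_0$. A minimizer over $\mathcal U$ therefore lies in the open set $\mathcal U\setminus\mathcal U_0$, and is a local minimizer of (2).

A descent path starting near $\bar X$ cannot meet $\mathcal U_0$. It stays in $\mathcal U$, which is disjoint from $\Lambda_c$.

(ii) The feasible points with upper block $Z$ form a closed set, which by rigidity is open in the feasible set. It contains $\bar X$. It does not contain $-\bar X$, because $Z\neq0$ by Lemma 1. ∎

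### A.3 Proof of Lemma 3

For $l=1$, the matrix $H$ has eigenvalue $2$ on $e^\perp$ and $-2$ on $e$. The matrix $\Pi$ has diagonal entries $3/4$ and other entries $-1/4$. Parts (i) and (ii) follow by taking tensor powers.

The diagonal of $\Pi A\Pi$ is obtained by applying the entrywise square of $\Pi$ to the diagonal of $A$. This entrywise square is $(\frac12I_4+\frac1{16}ee^\top)^{\otimes l}$, which is nonsingular. This proves (iii). ∎

### A.4 Proof of Theorem 1

Let $J:=\{i:|x_i|\ge c\}$. If $|J|\ge q$, then
$$\sum_i(x_i^2-c^2)_+=\sum_{i\in J}x_i^2-|J|c^2\le1-qc^2.$$

Suppose that $|J|<q$. The vectors orthogonal to $v$ and to all columns of the minimizer $X$ form a space of dimension $q$. It contains a unit vector $u$ that vanishes on $J$. Replace $x$ by $(1-\varepsilon)x\pm\sqrt{2\varepsilon-\varepsilon^2}\,u$ to obtain points $X^\pm\in\mathcal B_v(n,r)$ with $\|X^\pm-X\|^2=2\varepsilon$. The terms linear in $u$ cancel on averaging, so
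$$\tfrac12\big(f(X^+)+f(X^-)\big)-f(X)\le L\varepsilon .$$

For small $\varepsilon$, the entries outside $J$ stay in $(-c,c)$, and those in $J$ are multiplied by $1-\varepsilon$. Hence
$$h_{c,\gamma}(X^\pm)-h_{c,\gamma}(X)=-\varepsilon\sigma+o(\varepsilon),\qquad \sigma:=\sum_{|x_i|>c}|x_i|\,\theta_\gamma'(|x_i|-c).$$
Local minimality gives $\rho\sigma\le L<\rho c$. Thus no term of $\sigma$ has $\theta_\gamma'=1$.

If $\gamma=0$, it follows that no entry exceeds $c$ in modulus. If $\gamma>0$, every term has $\theta'_\gamma=(|x_i|-c)/\gamma$, and so $\sum_i(x_i^2-c^2)_+\le2\gamma\sigma\le2\gamma L/\rho$. ∎

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, use $1-qc^2\le0$ and $(|x_i|-c)_+\le(x_i^2-c^2)_+/(2c)$ in Theorem 1. If all global minimizers of (2) lie in $\Lambda_c$, then the two problems have the same optimal value and the same global minimizers.

For Corollary 2, put $\delta=r+\nu$. Let $y$ be a column of $\sqrt nX$, and write $y=b+z$ with $b=\operatorname{sgn}y$. Since $\|y\|^2=n$, Theorem 1 gives
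$$\sum_i(1-y_i^2)_+=\sum_i(y_i^2-1)_+\le\delta.$$
We have $z_i^2\le|y_i^2-1|$ and $|z_i|=|y_i^2-1|/(|y_i|+1)$. Hence $\|z\|^2\le2\delta$ and $\|z\|_1\le\frac32\delta$.

For two distinct columns, $\langle b+z,b'+z'\rangle=0$ gives $|\langle b,b'\rangle|\le3\delta+2\delta$. Finally, $\langle b,v\rangle=-\langle z,v\rangle$. ∎

### A.6 Proof of Proposition 1

We use induction on $r$, starting from a single point at $r=0$. The hypothesis is preserved when $r$ decreases.

Fix the first $r-1$ columns. Let $\mathcal P$ be the intersection of $[-c,c]^n$ with the $(q+1)$-dimensional space orthogonal to them and to $v$. The admissible last columns form the image of $\mathcal P^+:=\{y\in\mathcal P:\|y\|\ge1\}$ under $y\mapsto y/\|y\|$.

A point on an edge of $\mathcal P$ has at least $q$ coordinates equal to $\pm c$. So $\mathcal P^+$ contains the edge graph of $\mathcal P$, which is connected. From a point $y\in\mathcal P^+$ that is not a vertex, move within its minimal face in a direction $u$ with $\langle y,u\rangle\ge0$, until a smaller face is reached. The norm does not decrease, and repeating this step leads to a vertex. Hence $\mathcal P^+$ is nonempty and connected.

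Deleting the last column is therefore a continuous surjection between compact feasible sets, with connected fibers. Its image is connected by induction, so its domain is connected. ∎

### A.7 Proof of Proposition 2

By (3), we have $h_{c,\gamma}(Z')=\|Z'-cB\|^2/(2\gamma)$ for $Z'$ near $Z$. It suffices to show that $Z$ minimizes $\|Z'-cB\|$ over all upper blocks $Z'$, and does so uniquely if $\sigma_k>\sigma_{k+1}$.

By Lemma 1, the kernel of $G(Z')$ contains a $k$-dimensional subspace $\mathcal F$. Let $u_1,\dots,u_k$ be orthonormal right singular vectors of $B|_{\mathcal F}$, ordered so that $\alpha_i:=c\|Bu_i\|$ is nonincreasing. By interlacing, $a/n<\alpha_i\le c\sigma_i<1$. We claim that
$$\|(Z'-cB)u_i\|^2\ge(1-\alpha_i)^2,\quad\text{with equality only if } Z'u_i=Bu_i/\|Bu_i\|. \tag{5}$$

If $\nu=0$, this follows from $\|Z'u_i\|=1$. If $\nu=1$, write $Z'u_i=z+\zeta e/\sqrt a$ with $z\perp e$, and put $s=\|z\|$. The equation $u_i^\top G(Z')u_i=0$ reads $s^2+(n/p)\zeta^2=1$. Since $Bu_i\perp e$, the left side of (5) is at least
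$$(s-\alpha_i)^2+\tfrac pn(1-s^2).$$
The derivative of this expression in $s$ is $2(as/n-\alpha_i)$, which is negative on $[0,1]$. Its minimum is attained only at $s=1$, and (5) follows.

Summing over $i$ gives
$$\|Z'-cB\|^2\ge\sum_{i\le k}(1-\alpha_i)^2\ge\sum_{i\le k}(1-c\sigma_i)^2=\|Z-cB\|^2 .$$
Suppose that equality holds and $\sigma_k>\sigma_{k+1}$. Then $\alpha_i=c\sigma_i$ for all $i\le k$, so $\mathcal F$ is the leading $k$-dimensional right singular space of $B$. Equality also forces $Z'=cB$ on $\mathcal F^\perp$, and $Z'=Z$ on $\mathcal F$ by (5). Thus $Z'=Z$. ∎

### A.8 Proof of Proposition 3

Let $Z'=c(Y+\Delta)$ be an upper block with $\Delta$ small. Since $\nu Y^\top e=0$,
$$G(Z')=(I_r-c^2Y^\top Y)-c^2(Y^\top\Delta+\Delta^\top Y)+O(\|\Delta\|^2).$$
Split $\mathbb R^r$ into the range and the kernel of $P$. The diagonal block of $G(Z')$ on $\ker P$ has order $r-k$ and a bounded inverse. The off-diagonal blocks are $O(\|\Delta\|)$.

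By Lemma 1, $G(Z')$ has rank at most $r-k$, so the Schur complement of that diagonal block vanishes. Therefore
$$\mathcal L(\Delta)=O(\|\Delta\|^2),\qquad \langle YS,\Delta\rangle=\tfrac12\langle S,\mathcal L(\Delta)\rangle=O(\|\Delta\|^2).$$

Let $\Delta^0$ be the part of $\Delta$ off $\mathcal V$. By (b), the linear map $\Delta\mapsto(\Delta^0,\mathcal L(\Delta))$ is injective. Hence there is $\kappa>0$ such that the entrywise $\ell_1$-norm satisfies $\|\Delta^0\|_1\ge\kappa\|\Delta\|$ for all such small $\Delta$.

Now apply (a) and the inequality $x_+\ge\lambda x+\min\{\lambda,1-\lambda\}|x|$, which holds for $0<\lambda<1$. For some $\beta>0$ this gives
$$\frac{h_{c,0}(Z')-h_{c,0}(cY)}{c}\ge\langle YS,\Delta\rangle+\beta\|\Delta^0\|_1\ge\beta\kappa\|\Delta\|-O(\|\Delta\|^2).$$
The right side is positive for small $\Delta\ne0$. ∎

### A.9 Proof of Lemma 4

Let $Q$ be a symmetric conference matrix of order $m$, let $M$ be a Hadamard matrix of order $b$, and let $\mathcal D=\operatorname{diag}(D_1,\dots,D_m)$ have $b\times b$ blocks. Then
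$$\Gamma:=\begin{pmatrix}Q\otimes M+\mathcal D\\ Q\otimes M-\mathcal D\end{pmatrix}\quad\text{satisfies}\quad\Gamma^\top\Gamma=2(m-1)b\,I+2\mathcal D^\top\mathcal D. \tag{6}$$
Since $K\le r^{3/5}$, (F1) provides conference orders $m_1\ge\lceil r/N\rceil+1$ and $m_2\ge\lceil r/K\rceil+2$ such that $m_1N$ and $m_2K$ are both $(1+o(1))r$. We stack three matrices, each with $r+1$ columns.

*The first matrix* carries the entries outside the box. Let $R$ be a Hadamard matrix of order $N$ with $R+R^\top=2I$. One is obtained from the matrix $(1)$ by iterating $R\mapsto\left(\begin{smallmatrix}R&R\\-R^\top&R^\top\end{smallmatrix}\right)$. Use (6) with $m=m_1$, $M=H$ and
$$D_g=H+\tau I\ \ (g\le w),\qquad D_g=R+\tau'I\ \ (w<g<m_1),\qquad D_{m_1}=H.$$
Keep the first $r$ columns and the last column.

*The second matrix* creates a spectral gap. Let $T$ be the cyclic shift of order $3^l$, and let $\chi_1,\dots,\chi_{3^l}$ be the inner characters. Put
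$$D:=\sum_{i=1}^{3^l}T^i\otimes H\otimes\chi_i\chi_i^\top .$$
This is a $K\times K$ sign matrix with $D^\top D=N^3I_{12^l}\otimes\Pi$. Use (6) with $m=m_2$ and $M=W\otimes H$, where $W$ is a Hadamard matrix of order $12^l$. Take $D_g=D$ for $g\le\lceil wN/K\rceil$, and $D_g=M$ otherwise. Keep the first $wN$ columns and the last $r-wN+1$ columns. By the choice of $m_2$, the latter lie in blocks with $D_g=M$.

*The third matrix* supplies the remaining rows. Put $m_3:=(a-2m_1N-2m_2K)/N$. This is a multiple of $4$, because $m_1$ is even and $K/N=12^l$. Also $m_3\ge(3-o(1))r/N$. By (F2), there is a sign matrix $W'$ with $m_3$ rows and $\lceil r/N\rceil+1$ orthogonal columns. Keep the first $r+1$ columns of $W'\otimes H$.

The stack has $a$ rows. By (6), its last column is a sign vector orthogonal to all the others. Multiply each row by its last entry and delete that column to obtain $Y$. Then $Y^\top e=0$, and (ii) holds by construction.

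On a group, the three matrices contribute the Gram matrices
$$(2m_1N+2\tau^2)I+4\tau H,\qquad 2(m_2-1)KI+2N^3\Pi,\qquad m_3NI,$$
whose sum is $E_\tau$. Each remaining column has squared norm $a+4\tau'+2\tau'^2$, and all other inner products vanish. This proves (i).

For (iii), the changes of row signs are irrelevant. A matrix $\Delta$ supported on $\mathcal V$ lies in the first matrix and has the form $\binom{A+A'}{A-A'}$. Here $A$ and $A'$ are diagonal, with $N\times N$ blocks $A_g$ and $A_g'$, and we extend them by zero on the deleted columns. Let $P_g=\Pi$ for $g\le w$. For $g>w$, let $P_g$ be the coordinate projector onto the retained columns of block $g$.

The matrix $Y^\top\Delta$ is the retained part of $2(Q\otimes H)A+2\mathcal D^\top A'$. Since $Q$ is symmetric, the equation $\mathcal L(\Delta)=0$ becomes
$$P_g(D_g^\top A_g'+A_g'D_g)P_g=0,\qquad P_g(HA_{g'}+A_gH)P_{g'}=0\quad(g\ne g').$$

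For $g\le w$, the first equation gives $\Pi A_g'\Pi=0$, so $A_g'=0$ by Lemma 3(iii). For $g>w$, its diagonal entries give $A_g'=0$.

For distinct $g,g'\le w$, the second equation gives $\Pi(A_g+A_{g'})\Pi=0$, so $A_g=-A_{g'}$. As $w\ge3$, all these blocks vanish. Taking $g=1$ and $g'>w$ now gives $\Pi A_{g'}=0$. Since $\Pi$ has no zero column, $A_{g'}=0$. Thus $\Delta=0$. ∎

### A.10 Proof of Lemma 5

Let $U$ have the columns $\big(\sqrt{2/p}\cos(\pi j(i-\frac12)/p)\big)_{i=1}^p$ for $1\le j<p$, together with $e/\sqrt p$ if $\nu=0$. These $wd$ columns are orthonormal, and they are orthogonal to $e$ if $\nu=1$.

Let $V$ be the $d\times N$ matrix with rows $\sqrt{\lambda_\chi/N}\,\chi^\top$, and put $Y_2:=U\,[\,I_w\otimes V,\ 0\,]$. Then $Y_2^\top Y_2=c^{-2}I_r-Y^\top Y$. Each entry of $Y_2$ has modulus at most $d\sqrt{2/p}\,\max_\chi\sqrt{\lambda_\chi/N}\le1$. Hence $c\binom{Y}{Y_2}$ is a completion of $cY$. ∎

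### A.11 Proof of Theorem 2

**Step 1: parameters.** Put $t=c^{-2}$ and $s=n-t\in[0,r-r^{24/25}]$. We choose $l$ and $w$, and set $p=wd+\nu$ and $a=n-p$. Then $t-a=p-s$. Since $d$ is odd, we can arrange $4N\mid a$ with $p$ in any prescribed half-open interval of length $4Nd$.

If $s\le r/10$, take $l=1$ and $r/5\le p<r/5+16$.

If $s>r/10$, take $l$ with $N\le r^{1/5}<4N$, and take $s+2N^3<p\le s+3N^3$. Since $\frac15\log_4\frac43>0.0415$, we have $(3/4)^l\le\frac43r^{-0.0415}$. For large $r$ it follows that
$$wd\le p\le r-r^{0.96}+3r^{0.6}\le r\big(1-(3/4)^l\big)=rd/N .$$

In both cases, for large $r$,
$$3\le w\le r/N,\qquad r/10\le p\le r-\tfrac12r^{0.96},\qquad t-a>2N^3,\qquad t-a+4K\le\frac{pN}{2d^2}. \tag{7}$$
The last inequality follows from $p+192\le2p$ in the first case. In the second case it follows from $t-a+4K\le7N^3$ and $14N^4\le r/10$.

If $n\ge8r$, then $a\ge7r$, and Lemma 4 applies. Put $\mu:=a-2K+2N^3$, so that $a<\mu<t$.

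**Step 2: part (i) for $\gamma=0$.** Define $\tau,\tau'>0$ by
$$\mu+4\tau\sqrt N+2\tau^2=t=a+4\tau'+2\tau'^2,$$
and let $Y=Y(\tau,\tau')$. By Lemma 4(i), $tI_r-Y^\top Y=\operatorname{diag}(I_w\otimes\Sigma,0)$, where
$$\Sigma=tI-E_\tau=2N^3(I-\Pi)+4\tau(\sqrt N I-H).$$
This matrix is diagonal in the basis of characters. It vanishes on the inner characters and is positive on the outer ones. So the kernel of $I_r-c^2Y^\top Y$ is the range of $P$, which has dimension $k$.

Since $2\tau^2-4\tau\sqrt N\ge-2N$, the eigenvalues of $\Sigma$ are at most $t-a+4K$. By (7) and Lemma 5, $cY$ has a completion.

Put $\omega:=(\sqrt N+\tau)(3/4)^l>(3/2)^l$ and
$$S:=\operatorname{diag}\big(\omega^{-1}I_w\otimes\Pi,\ (1+\tau')^{-1}I\big).$$
We check condition (a) of Proposition 3 using Lemma 4(ii) and Lemma 3(ii).

- Since $(H+\tau I)\Pi=(\sqrt N+\tau)\Pi$, a row of $H+\tau I$ gives the value $1$ at its diagonal entry and values in $(0,1)$ elsewhere.
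- A row of $H$ or an inner character gives values in $(0,1)$, because $\omega>(3/2)^l$.
- In the remaining columns, the value is $1$ on $\mathcal V$ and $1/(1+\tau')$ off $\mathcal V$.

Condition (b) is Lemma 4(iii). Thus $cY$ is rigid. Its penalty is positive, so Lemma 2(i) applies with $\eta=h_{c,0}(cY)$.

**Step 3: part (i) for $\gamma\ge n^{-2/5}$.** Let $B=Y(0,0)$, which is a sign matrix. The eigenvalues of $B^\top B$ are $\mu$ or $a$ on the range of $P$, and $a-2K$ on its kernel. Hence $\sigma_k>\sigma_{k+1}$ and $c\sigma_1<1$. Also
$$c^2\sigma_r^2\ge(a-2K)/n>a^2/n^2,$$
because $ap/n\ge7r/80>2K$.

The matrix $Z$ of Proposition 2 is
$$Z=cB+B\operatorname{diag}\big((\mu^{-1/2}-c)\,I_w\otimes\Pi,\ (a^{-1/2}-c)I\big).$$
For large $r$ we have $a\ge n/2$ and $(3/2)^l\le r^{0.06}$. Lemmas 4(ii) and 3(ii) then give
$$0<B_{ij}Z_{ij}-c<(3/2)^la^{-1/2}\le n^{-2/5}, \tag{8}$$
which implies (3).

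Finally, $Z^\top e=0$ and $tI_r-(Z/c)^\top(Z/c)=(t-a+2K)(I-P)$. So $Z$ has a completion, by (7) and Lemma 5. Thus $Z$ is rigid with positive penalty, and Lemma 2(i) applies.

**Step 4: part (ii).** Now $n\ge2r$, so (7) gives $a\ge r+\frac12r^{0.96}$ and $a\ge n/2$. Since $4\mid a/N$ and $N\le r^{1/5}$, (F3) provides a sign matrix $W'$ with $a/N$ rows and $\lceil r/N\rceil+1$ orthogonal columns.

Take the first $r+1$ columns of $W'\otimes H$, multiply each row by its last entry, and delete the last column. The resulting matrix $B$ satisfies $B^\top B=aI_r$ and $B^\top e=0$. Moreover $a/n<\sqrt{a/n}\le c\sqrt a<1$.

All singular values of $B$ are equal, so we may take $Z=cB+(a^{-1/2}-c)BP$ in Proposition 2. Inequality (8) holds as before. Lemma 5 with $\Sigma=(t-a)(I-\Pi)$ gives a completion of $Z$. By Proposition 2, this completion is a local minimizer outside $\Lambda_c$. ∎

### A.12 Proof of Theorem 3

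Take $w=N^4$, so that $r=wN$, and put $p=wd+\nu$. Then $a=n-p$ is a multiple of $4N$, and $a\ge7r$. Let $Y=Y(0,0)$, and define $c$ by
$$c^{-2}=a-2K+2N^3\le n-r+r(3/4)^l+2r^{3/5}\le n-r+r^{24/25}.$$
Then $c^{-2}I_r-Y^\top Y=2N^3(I-P)$. Since $2N^3\le pN/(2d^2)$, Lemma 5 gives a completion of $cY$.

Here $\mathcal V$ is empty, and $S=2^{-l}P$ satisfies condition (a) of Proposition 3 by Lemma 3(ii). So $cY$ is rigid with zero penalty, and Lemma 2(ii) applies. ∎
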